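\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ba}{\mathsf{B}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}
\title{What Rank-1 Matrix Sensing Can Learn\\ Without Paying for the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank-$1$ matrix sensing observes a $d\times D$ matrix $W_*$ of rank $k$ through numbers $x^\top W_*y$ with Gaussian $x,y$. For $d\le D$, recovery takes $\Theta(kD)$ measurements. We ask which features of $W_*$ can be learned at a cost free of one dimension or both, and what that cost is. We prove matching upper and lower bounds for three tasks, with $D=d$ in the last two.
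\begin{itemize}
\item The column space, at condition number $\kappa$, takes $\Theta(\min\{\epsilon^{-2}\kappa^4dk^2,\ \epsilon^{-1}\kappa^2k\sqrt{dD},\ kD\})$ measurements.
\item The Schatten-$2q$ norm takes $\Theta(\min\{\epsilon^{-2}k^{2q-2},\ k^{1-1/q}(\epsilon^{-1/q}d+\epsilon^{-2}),\ dk\})$.
\item The spectral norm, within a factor $\alpha=k^\beta$, takes $\Theta(\min\{(k/\alpha^2)^{2\lceil 1/(2\beta)\rceil},\ dk/\alpha^2\})$. For constant $\alpha$ it takes $\min\{k^{(1+o(1))\log k/\arccosh\alpha},\ \Theta(dk)\}$.
\end{itemize}
The first term in each minimum has no counterpart for dense Gaussian measurements. The lower bounds hold for all estimators, although the measurements are noiseless.
\end{abstract}

\section{Introduction}

In rank-$1$ matrix sensing \cite{zjd15,cz15}, an unknown matrix $W_*\in\R^{d\times D}$ of rank at most $k\le d\le D$ is observed through
\begin{align*}
b_i=x_i^\top W_*y_i,\qquad x_i\sim\N(0,I_d),\quad y_i\sim\N(0,I_D),\qquad i\in[m].
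\end{align*}
All sensing vectors are independent, and the estimator sees the triples $(x_i,y_i,b_i)$. We call the $b_i$ \emph{responses}. Exact recovery takes $\Theta(kD)$ measurements \cite{cz15}.

Deng, Li and Song \cite{dls23} study alternating minimization for $D=d$. Their algorithm needs the spectral norm $\|W_*\|$ to set its iteration count, and an approximate column space to start. It obtains the latter from $W_0=\frac1m\sum_ib_ix_iy_i^\top$. Their Lemma~5.8 asserts that, for $k=\Omega(\log d)$, we have $\|W_0-W_*\|\le\epsilon\|W_*\|$ once $m=\Omega(\epsilon^{-2}k^2\log d)$. This is the step that turns the earlier bound $\epsilon^{-2}dk^2$ into $\epsilon^{-2}(d+k^2)$.

The proof of that lemma replaces $x_i$ and $y_i$ by their projections onto the singular subspaces of $W_*$. This changes $W_0$, and the lemma is false. However, it does not change $b_i$. One can therefore hope to drop $D$ when the target is invariant under right rotations, and to drop both dimensions when the target depends only on the singular values. This suggests a question.
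\begin{center}
\emph{Which consequences of a good initializer can be had without paying for the dimension,\\ and what is their exact sample complexity?}
\end{center}

\subsection{Our Result}

The \emph{sample complexity} of a task is the least $m$ for which some estimator succeeds with probability at least $2/3$ on every admissible $W_*$. The estimator knows all parameters of the task. Throughout, $k$ exceeds a constant. We first remove one dimension.

\begin{theorem}[Informal version of Theorem~\ref{thm:col}]\label{thm:col_inf}
If $W_*$ has rank $k$ and condition number at most $\kappa$, the sample complexity of finding its column space to distance $\epsilon$ is
\begin{align}\label{eq:col}
\Theta\big(\min\{\epsilon^{-2}\kappa^4dk^2,\ \ \epsilon^{-1}\kappa^2k\sqrt{dD},\ \ kD\}\big).
\end{align}
\end{theorem}

So at constant $\kappa$, the product $\epsilon^{-2}dk^2$ is exactly the price of an initializer that does not pay for $D$. Next we take $D=d$ and remove both dimensions. No condition number is assumed.

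\begin{theorem}[Informal version of Theorem~\ref{thm:sch}]\label{thm:sch_inf}
For a fixed integer $q\ge2$, the sample complexity of estimating the Schatten-$2q$ norm to relative error $\epsilon$ is
\begin{align}\label{eq:sch}
\Theta\big(\min\{\epsilon^{-2}k^{2q-2},\ \ k^{1-1/q}(\epsilon^{-1/q}d+\epsilon^{-2}),\ \ dk\}\big).
\end{align}
\end{theorem}

In particular, $\epsilon^{-2}k^2$ is the dimension-free cost of the Schatten-$4$ norm.

\begin{theorem}[Informal version of Theorem~\ref{thm:op}]\label{thm:op_inf}
The sample complexity of estimating $\|W_*\|$ within a factor $\alpha$ is
\begin{align}
&\Theta\big(\min\{(k/\alpha^2)^{2\lceil1/(2\beta)\rceil},\ dk/\alpha^2\}\big)&&\text{if $\alpha=k^\beta$ with $\beta\in(0,1/2)$ fixed},\label{eq:op}\\
&\min\{k^{(1+o(1))\log k/\arccosh\alpha},\ \Theta(dk)\}&&\text{if $\alpha>1$ is fixed}.\notag
\end{align}
\end{theorem}

The exponent in Eq.~\eqref{eq:op} jumps whenever $1/(2\beta)$ crosses an integer. For large $d$, a factor $k^{1/4}$ costs $\Theta(k^2)$ measurements, while a factor $k^{0.249}$ costs more than $k^3$.

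Taking $k=\sqrt d$ in the second bound shows that \emph{no} estimator achieves $\|W-W_*\|\le0.1\|W_*\|$ from $\wt O(d+k^2)$ measurements. This does not contradict the sample count in the final recovery theorem of \cite{dls23}, which takes $\epsilon\le k^{-1.5}$.

The rank-$1$ structure is what makes the dimension disappear. Let $W_*=FG^\top/\sqrt D$ with $\|F\|_F=1$ and $G$ Gaussian. Given dense Gaussian sensing matrices, the responses have law $\N(0,K)$ with $\E\|K-I\|_F^2\le2m^2/D$. So $o(\sqrt D)$ dense measurements asymptotically reveal nothing about $F$.

\subsection{Related Work}

\paragraph{Rank-1 Matrix Sensing.}
Recovery has been analyzed for alternating minimization \cite{zjd15,dls23}, for nuclear norm minimization \cite{cz15}, and through the nonconvex landscape \cite{m26}. To our knowledge, the sample complexity of the three tasks above had not been determined in this model. Rank-one probes for norms and traces appear in \cite{bk21}, where the probe is a Kronecker vector to which a matrix is applied. That moments of random bilinear measurements encode singular values is familiar in quantum information \cite{wk23}.

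\paragraph{One-sided Estimation.}
Cao, Liang and Valiant \cite{clv23} recover one factor of a matrix from two entries per row. If the $y_i$ are discarded, our problem becomes covariance estimation from one-dimensional projections \cite{cz15,aks18}. Estimators based on $\sum_ib_i^2x_ix_i^\top$ then give upper bounds of the type $\wt O(dk^2)$ \cite{aks18,tjj21}. The scale $\sqrt{dD}$ is known from denoising unbalanced matrices \cite{cz18}. Our column space estimators are bounded variants of these ideas. What Theorem~\ref{thm:col_inf} adds is the absence of logarithms and a matching lower bound for estimators that see the $y_i$ and exact responses.

\paragraph{Spectrum Estimation.}
Estimating Schatten norms by cycle sums is due to \cite{lnw14,kv17}. Khetan and Oh \cite{ko17} obtain the upper bound $O(dk^{1-1/q})$ at constant accuracy from sampled entries, and note that they lack a matching lower bound for independent sampling. Moment matching with Hermite and Chebyshev polynomials is a standard method \cite{cl11,wy19}. It recently gave strong lower bounds for linear sketches \cite{y26} and for quantum spectrum estimation \cite{fow26}. Those bounds concern other observation models and are measured in the ambient dimension. Ours must capture two competing sources of information, one of which does not depend on the dimension.

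\paragraph{Roadmap.}
Section~\ref{sec:tech} outlines the proofs and Section~\ref{sec:prel} collects tools. Section~\ref{sec:est} gives the estimators. Section~\ref{sec:noise} finds Gaussian noise inside the noiseless responses. Section~\ref{sec:ind} proves the indistinguishability theorem. Section~\ref{sec:main} derives the main results.

\section{Technique Overview}\label{sec:tech}

\subsection{Non-Gaussian Responses Imply Dimension-free Estimators}
A response is distributed as $\sum_j\sigma_jg_jh_j$ with independent Gaussians $g_j,h_j$. Its cumulants are multiples of the power sums $\sum_j\sigma_j^{2l}$, and its variance given $x$ is $x^\top W_*W_*^\top x$. This gives the first term of each bound. Products of independent copies of $W_0$ give the second.

\subsection{An Underdetermined Regression Implies Hidden Noise}
The regression matrix $M$ of \cite[Definition 7.2]{dls23} has rows $U^\top x_i\otimes y_i$. If the other factor of $W_*$ is Gaussian, the responses are Gaussian with covariance proportional to $MM^\top$. Below the recovery threshold, $MM^\top$ dominates half of its diagonal. Thus a constant fraction of the rank acts as independent noise that hides the rest of the matrix.

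\subsection{Matching Power Sums Implies Indistinguishability}
A second moment comparison with pure noise is not enough, because low-order power sums are already visible in our regime. Instead we move the spectrum along a path that fixes its first $q-1$ power sums. Given the sensing vectors, the characteristic function of the responses is a product of determinants. Its derivative along the path expands in traces $\tr[S(t)^l]$, and the terms with $l<q$ cancel exactly. We bound each remaining term by evaluating it at a complex Gaussian $t$. The mean of the trace over the sensing vectors contributes $\sqrt m/k^l$. Its fluctuation contributes $(m/(dk))^l$. These match the two kinds of estimators, and no mixed term appears.

\section{Preliminary}\label{sec:prel}

Section~\ref{sec:not} fixes notation, Section~\ref{sec:facts} lists standard facts, and Section~\ref{sec:tools} states two results from the literature.

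\subsection{Notations}\label{sec:not}
We write $W_*=U_*\Sigma_*V_*^\top$, with singular values $\sigma_1\ge\dots\ge\sigma_k\ge0$. Let $N_l(W):=\tr[(W^\top W)^l]$ and $N_l:=N_l(W_*)$. For orthonormal bases, $\dist(U,U_*):=\|(I-UU^\top)U_*\|$. The matrices $X,Y$ have rows $x_i^\top,y_i^\top$. A \emph{Gaussian} matrix or vector has independent $\N(0,1)$ entries. Transposes are never conjugated, $\circ$ is the entrywise product, $\|\cdot\|_{\psi_1}$ is the subexponential norm, and $T_n$ is the Chebyshev polynomial of degree $n$. Logarithms are natural.

Constants $c,C>0$ may change between lines. They are absolute, except that they may depend on a parameter declared to be fixed.

\subsection{Standard Facts}\label{sec:facts}

\begin{fact}\label{fac:gauss}
Let $x,y$ be independent Gaussian vectors and let $A\succeq0$.
\begin{itemize}
\item Part 1. $\E[e^{-x^\top Ax/2}]=\det(I+A)^{-1/2}$ and $\E[xx^\top e^{-x^\top Ax/2}]=\det(I+A)^{-1/2}(I+A)^{-1}$.
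\item Part 2. $\E[e^{zx^\top Wy}]=\prod_j(1-\sigma_j(W)^2z^2)^{-1/2}$ for $|\mathrm{Re}\,z|<1/\|W\|$. Hence $\E[(x^\top Wy)^4]\le9\|W\|_F^4$ and $\|x^\top Wy\|_{\psi_1}\le C\|W\|_F$.
\item Part 3. If $K,K'\succ0$ and $\Delta=K-K'$, the two KL divergences between $\N(0,K)$ and $\N(0,K')$ sum to $\frac12\tr[K^{-1}\Delta K'^{-1}\Delta]$.
\end{itemize}
\end{fact}

\begin{fact}[See \cite{v18} for Parts 1--3]\label{fac:norm}
Let $G\in\R^{n\times d}$ be Gaussian.
\begin{itemize}
\item Part 1. If $n\ge d$, its singular values lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
\item Part 2 (Chevet's inequality and concentration). For a deterministic complex matrix $A$ and $p\ge1$, $(\E\|AG\|^p)^{1/p}\le C(\|A\|_F+\sqrt{d+p}\,\|A\|)$.
\item Part 3 (Bernstein's inequality on a net). Let $Z_1,\dots,Z_n$ be independent matrices with at most $d$ rows and columns, with $\|u^\top Z_iv\|_{\psi_1}\le K$ for all unit $u,v$. Then $\|\sum_i(Z_i-\E Z_i)\|\le CK(\sqrt{dn}+d)$ with probability at least $0.99$.
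\item Part 4 (Perturbation). If $P$ has rank $k$ and column space $U_*$, the top $k$ left singular vectors $U$ of $P+E$ satisfy $\dist(U,U_*)\le2\|E\|/\sigma_k(P)$.
\end{itemize}
\end{fact}

\subsection{Tools from Previous Work}\label{sec:tools}

\begin{theorem}[Corollary 2.1 in \cite{cz15}]\label{thm:cz}
If $m\ge Ck(d+D)$, nuclear norm minimization recovers every matrix of rank at most $k$ with probability at least $1-e^{-cm}$.
\end{theorem}

\begin{theorem}[Theorem 3.3 in \cite{alpt11}, for vectors on a sphere]\label{thm:alpt}
Let $m\le n$ and $K\ge1$. Let $z_1,\dots,z_m\in\R^n$ be independent and centered, with $\|z_i\|_2=\sqrt n$ and $\|\langle z_i,w\rangle\|_{\psi_1}\le\psi$ for all unit $w$. With probability at least $1-Ce^{-cK}$,
\begin{align*}
\big\|(\langle z_i,z_j\rangle/n)_{i,j}-I_m\big\|\le C(\psi K+2)^2\sqrt{m/n}\,\log(e\sqrt{n/m}).
\end{align*}
\end{theorem}

\section{Estimators}\label{sec:est}

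Sections~\ref{sec:resp} and \ref{sec:cyc} give two estimators of $N_q$. Section~\ref{sec:opup} applies them to the spectral norm, and Section~\ref{sec:colup} treats the column space. We assume $W_*\ne0$, since a single response detects the zero matrix.

\subsection{Power Sums from the Responses Alone}\label{sec:resp}

\begin{lemma}\label{lem:resp}
Let $\wh\Phi(z):=\frac1m\sum_ie^{zb_i}$, and let $\wh N_l$ be $2l$ times the coefficient of $z^{2l}$ in $\log\wh\Phi(z)$. If $m\ge C$, then with probability at least $0.99$,
\begin{align*}
|\wh N_l-N_l|\le(CN_1)^l/\sqrt m\qquad\text{for all }l\ge1.
\end{align*}
\end{lemma}
\begin{proof}
By homogeneity let $N_1=1$. By Fact~\ref{fac:gauss}, $\Phi:=\E\wh\Phi$ satisfies $\log\Phi(z)=\sum_lN_lz^{2l}/(2l)$. For $|z|\le1/4$ we have $|\Phi(z)|\ge1/2$ and $\E|\wh\Phi(z)-\Phi(z)|^2\le\Phi(1/2)/m\le2/m$.

By Markov's inequality, with probability $0.99$ the average of $|\wh\Phi-\Phi|$ on the circle $|z|=1/4$ is at most $C/\sqrt m$. Cauchy's formula then gives $|\wh\Phi/\Phi-1|\le C/\sqrt m\le1/2$ on $|z|\le1/8$. So $\log(\wh\Phi/\Phi)$ is analytic and bounded by $C/\sqrt m$ on this disk. Its coefficient of $z^{2l}$ is at most $C\cdot64^l/\sqrt m$ in absolute value.
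\end{proof}

\subsection{Power Sums from Products of Initializers}\label{sec:cyc}

\begin{lemma}\label{lem:cyc}
Fix $q$, and let $D=d$ and $m\ge2q$. Form $W_0$ on $2q$ disjoint batches of size $\lfloor m/(2q)\rfloor$ to get $W_1,\dots,W_{2q}$. Let $\wt N_q:=\tr[W_1^\top W_2\cdots W_{2q-1}^\top W_{2q}]$. With probability at least $0.99$,
\begin{align*}
|\wt N_q-N_q|\le C\sqrt{k^{1-1/q}/m}\cdot N_q+C(dN_1/m)^q .
\end{align*}
\end{lemma}
\begin{proof}
By homogeneity let $N_q=1$. Then $N_1\le k^{1-1/q}$, and $N_g\le d^{(1-g/q)_+}$ for all $g\ge0$, where $N_0=d$. The matrices $E_a:=W_a-W_*$ are independent and centered. By Cauchy--Schwarz and Fact~\ref{fac:gauss}, $\E\langle E_a,A\rangle^2\le\nu\|A\|_F^2$ for every $A$, with $\nu:=CN_1/m$.

Expand $\wt N_q-N_q$ and take a term with $p\ge1$ factors $E_a$. Around the trace, these factors are separated by alternating products of $W_*$ and $W_*^\top$, of lengths $g_1,\dots,g_p\ge0$ with sum $2q-p$. The term is a multilinear form in the $E_a$ whose coefficient tensor has squared norm $\prod_iN_{g_i}$. So its second moment is at most
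\begin{align*}
\nu^p\prod_iN_{g_i}\le\nu^pd^{\sum_i(1-g_i/q)_+}\le\nu^pd^{\,p-1+(p/q-1)_+}\le\max\{\nu,(d\nu)^{2q}\},
\end{align*}
where the second step holds because a convex function on a simplex is maximized at a vertex, and the last step follows from log-convexity in $p\in[1,2q]$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{The Spectral Norm}\label{sec:opup}

\begin{lemma}\label{lem:opup}
Let $D=d$ and $1<\alpha\le\sqrt k$. In each case below, one can output $\wh\sigma\in[\sigma_1/\alpha,\sigma_1]$ with probability at least $0.9$.
\begin{itemize}
\item Part 1. $T_{2q}(\alpha)\ge4k$ and $m\ge(C_0k/\alpha^2)^{2q}$, for a large absolute constant $C_0$.
\item Part 2. $\alpha=k^\beta$ with $\beta$ fixed, $k$ is large, and $m\ge C_0dk/\alpha^2$ for a large $C_0=C_0(\beta)$.
\end{itemize}
\end{lemma}
\begin{proof}
We work on the event of Lemma~\ref{lem:resp}. In particular $N_1/2\le\wh N_1\le2N_1$.

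{\bf Proof of Part 1.} Let $\tau:=T_{2q}(\alpha)\ge\alpha^{2q}$. For $z>0$ define
\begin{align*}
F(z):=\sum_{j=1}^kT_{2q}(\sigma_j/z)=(-1)^qk+\sum_{l=1}^qc_lN_lz^{-2l},\qquad\text{where }\sum_l|c_l|\le(1+\sqrt2)^{2q}.
\end{align*}
Define $\wh F$ by replacing $N_l$ with $\wh N_l$. Whenever $N_1\le4kz^2$, we have $|\wh F(z)-F(z)|\le(Ck)^q/\sqrt m<\tau/4$.

Flag $z$ if $\wh N_1>2kz^2$ or $\wh F(z)\ge\tau/2$, and output the supremum of the flagged values. If $z\ge\sigma_1$, then $N_1\le kz^2$ and $F(z)\le k\le\tau/4$, so $z$ is not flagged. Now let $z=\sigma_1/\alpha$. If $N_1>4kz^2$, the first test flags $z$. Otherwise the second does, because $T_{2q}\ge-1$ on $\R$ gives $F(z)\ge\tau-k\ge3\tau/4$.

{\bf Proof of Part 2.} Fix an integer $q>1/(2\beta)$. Since $m\ge C_0k$, Lemma~\ref{lem:cyc} gives $|\wt N_q-N_q|\le N_q/2+C(dN_1/m)^q$. Hence $z:=|\wt N_q|^{1/(2q)}+(d\wh N_1/m)^{1/2}$ satisfies
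\begin{align*}
c\sigma_1\le z\le C\big(k^{1/(2q)}+\sqrt{dk/m}\big)\sigma_1,
\end{align*}
with $c,C$ independent of $C_0$. The right side is at most $c\alpha\sigma_1$ for large $k$ and $C_0$. Output $z/(c\alpha)$.
\end{proof}

\subsection{The Column Space}\label{sec:colup}

\begin{lemma}\label{lem:colup}
Let $W_*$ have rank $k$ and condition number at most $\kappa$, and let $m\ge Cd$. Each of the following bounds is achieved by some estimator with probability at least $0.9$.
\begin{itemize}
\item Part 1. $\dist(U,U_*)\le C\kappa^2k\sqrt{d/m}$.
\item Part 2. $\dist(U,U_*)\le C\kappa^2(\sqrt{dk/m}+k\sqrt{dD}/m)$.
\end{itemize}
\end{lemma}
\begin{proof}
Spend $O(1)$ samples on Lemma~\ref{lem:resp} and rescale the other responses so that $1/4\le N_1\le1$. Then $\sigma_k^2\ge1/(4k\kappa^2)$. Let $A:=W_*W_*^\top$ and $\lambda:=\det(I+A)^{-1/2}\in[e^{-1/2},1]$. Integrating over $y$ and then using Fact~\ref{fac:gauss},
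\begin{align*}
\E[\cos(b)(I-xx^\top)]=\lambda A(I+A)^{-1},\qquad\overline W:=\E[\sin(b)xy^\top]=\lambda(I+A)^{-1}W_*.
\end{align*}

{\bf Proof of Part 1.} The first matrix has column space $U_*$ and $k$-th singular value at least $0.3\sigma_k^2$. By Part 3 of Fact~\ref{fac:norm}, its empirical version has error at most $C\sqrt{d/m}$. Apply Part 4 of that fact.

{\bf Proof of Part 2.} The matrix $\overline W$ has the same singular vectors as $W_*$, and its singular values lie in $[0.3\sigma_k,\sigma_1]$. Let $\overline W+E_1$ and $\overline W+E_2$ be its empirical versions on two batches of size $n=\Theta(m)$. Part 3 of Fact~\ref{fac:norm} gives $\|E_aV_*\|\le C\sqrt{d/m}$.

Let $V_\bot$ be an orthonormal basis of the complement of $V_*$. On batch $a$ we have $E_aV_\bot=B_aG_a$, where $B_a:=X^\top\diag(\sin b_i)/n$ and $G_a:=YV_\bot$. The matrices $G_1,G_2$ are Gaussian and independent of $B_1,B_2$. Also $\|B_a\|\le C/\sqrt m$ by Part 1 of Fact~\ref{fac:norm}. Condition on the $B_a$ and apply Part 3 of that fact to the sum over the $D-k$ columns. This gives $\|B_1G_1G_2^\top B_2^\top\|\le C\sqrt{dD}/m$. Therefore
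\begin{align*}
\|(\overline W+E_1)(\overline W+E_2)^\top-\overline W\,\overline W^\top\|\le C\big(\sigma_1\sqrt{d/m}+\sqrt{dD}/m\big).
\end{align*}
Apply Part 4 of Fact~\ref{fac:norm}, using $\sigma_1/\sigma_k^2\le2\kappa^2\sqrt k$.
\end{proof}

\section{Noiseless Responses Contain Noise}\label{sec:noise}

Section~\ref{sec:M} bounds the regression matrix from below. Section~\ref{sec:hid} turns this bound into Gaussian noise. Theorem~\ref{thm:alpt} was applied to Khatri--Rao products in a similar way in \cite{fj19}.

\subsection{The Underdetermined Regression Matrix}\label{sec:M}

\begin{lemma}\label{lem:M}
Let $M$ have rows $a_i\otimes y_i$ for $i\in[m]$, where $a_i\in\R^r$ and $y_i\in\R^D$ are independent Gaussian vectors. If $m\le crD$, then with probability at least $0.999$,
\begin{align*}
MM^\top\succeq\tfrac12\diag(\|a_i\|_2^2\|y_i\|_2^2).
\end{align*}
\end{lemma}
\begin{proof}
Write $a_i\otimes y_i=R_iz_i$ with $R_i:=\|a_i\|_2\|y_i\|_2/\sqrt{rD}$. Then $z_i$ is centered, has norm $\sqrt{rD}$, and is independent of $R_i$. Also $\E R_i\ge1/2$. For unit $w$, Jensen's inequality and Fact~\ref{fac:gauss} give $\|\langle z_i,w\rangle\|_{\psi_1}\le2\|\langle a_i\otimes y_i,w\rangle\|_{\psi_1}\le C$. Apply Theorem~\ref{thm:alpt}, choosing first $K$ large and then $c$ small.
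\end{proof}

\subsection{Extracting the Noise}\label{sec:hid}

\begin{lemma}\label{lem:noise}
Let $D=d$ and let $H,G\in\R^{d\times r}$ be independent Gaussian matrices. Suppose $C\le r\le d/16$, $m\le cdr$ and $\log m\le cr$. Given $(X,Y,G)$, the response vector of $HG^\top/d$ is a centered Gaussian. With probability at least $0.99$, its covariance $K$ satisfies $K\succeq(r/32)I$.
\end{lemma}
\begin{proof}
Let $V$ be an orthonormal basis of the column space of $G$, and let $M$ have rows $V^\top y_i\otimes x_i$. By Fact~\ref{fac:norm}, $GG^\top\succeq(d/4)VV^\top$ with probability at least $0.999$. With probability at least $0.99$,
\begin{align*}
K=d^{-2}(XX^\top)\circ(YGG^\top Y^\top)\succeq\frac{MM^\top}{4d}\succeq\frac{\diag(\|x_i\|_2^2\|V^\top y_i\|_2^2)}{8d}\succeq\frac r{32}I,
\end{align*}
where the second step follows from the Schur product theorem and the third from Lemma~\ref{lem:M}. The last step uses $\|x_i\|_2^2\ge d/2$ and $\|V^\top y_i\|_2^2\ge r/2$ for all $i$, which fails with probability at most $2me^{-r/16}$.
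\end{proof}

\section{Indistinguishable Spectra}\label{sec:ind}

In this section $D=d$. Section~\ref{sec:trace} studies traces of a random matrix. Section~\ref{sec:barg} converts these estimates to $L^1$ bounds. Section~\ref{sec:path} proves the indistinguishability theorem.

\subsection{Mean and Variance of the Traces}\label{sec:trace}

\begin{lemma}\label{lem:trace}
Let $X,Y\in\R^{n\times d}$ be independent Gaussian matrices, $t\in\mathbb C^n$ and $1\le l\le d$. Define
\begin{align*}
Z(t):=\tfrac1dX^\top\diag(t)Y,\quad S(t):=Z(t)^\top Z(t),\quad f_l(t):=\tr[S(t)^l],\quad\rho(t):=\|t\|_2^2/d+\|t\|_\infty^2.
\end{align*}
\begin{itemize}
\item Part 1. $\E\|Z\|^{4l}\le(C\rho)^{2l}$.
\item Part 2. $\E|f_l-\E f_l|^2\le\frac{\min\{n,d\}}d(C\rho)^{2l}$.
\item Part 3. $\E f_l(t)$ is a sum of at most $(2l)^{2l}$ polynomials of the form $d^{-a}\prod_{j=1}^p(\sum_it_i^{2n_j})$, where $n_j\ge1$, $\sum_jn_j=l$ and $a\ge p-1$. One of them is $\sum_it_i^{2l}$.
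\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Let $Q:=\diag(t)Y$. Part 2 of Fact~\ref{fac:norm} gives $\E\|Q\|^{4l}\le(Cd\rho)^{2l}$. Since $\|Q\|_F\le\sqrt d\|Q\|$, it also gives $\E_X\|Q^\top X\|^{4l}\le(C\sqrt d\|Q\|)^{4l}$. Combine the two bounds.

{\bf Proof of Part 2.} We have $\nabla_Xf_l=\frac{2l}dQS^{l-1}Z^\top$, a matrix of rank at most $\min\{n,d\}$. Hence
\begin{align*}
\E\|\nabla_Xf_l\|_F^2\le\frac{4l^2\min\{n,d\}}{d^2}\E[\|Q\|^2\|Z\|^{4l-2}]\le\frac{\min\{n,d\}}d(C\rho)^{2l},
\end{align*}
where the last step follows from H\"older's inequality and Part 1. The same bound holds for $\nabla_Yf_l$. Apply the Gaussian Poincar\'e inequality to the real and imaginary parts of $f_l$.

{\bf Proof of Part 3.} Expand
\begin{align*}
f_l=d^{-2l}\sum_{i_1,\dots,i_{2l}}t_{i_1}\cdots t_{i_{2l}}\langle x_{i_1},x_{i_2}\rangle\langle y_{i_2},y_{i_3}\rangle\cdots\langle x_{i_{2l-1}},x_{i_{2l}}\rangle\langle y_{i_{2l}},y_{i_1}\rangle.
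\end{align*}
Let $\mu_x,\mu_y$ be the perfect matchings of $[2l]$ given by the two kinds of inner products. For perfect matchings $\pi,\pi'$, let $\cyc(\pi,\pi')$ count the components of their union. By Wick's formula, $\E f_l$ is the sum, over pairs of perfect matchings $(\pi_x,\pi_y)$, of
\begin{align*}
d^{\,\cyc(\mu_x,\pi_x)+\cyc(\pi_y,\mu_y)-2l}\prod_{\text{components $J$ of }\pi_x\cup\pi_y}\ \sum_it_i^{|J|}.
\end{align*}
Every $|J|$ is even, and there are $p=\cyc(\pi_x,\pi_y)$ factors.

A \emph{switch} re-pairs the four endpoints of two pairs. It changes $\cyc$ by at most one, and if $\pi\ne\pi'$ then some switch increases $\cyc(\pi,\pi')$. So $l-\cyc$ is the switch distance, which is a metric. Since $\cyc(\mu_x,\mu_y)=1$, the triangle inequality along $\mu_x,\pi_x,\pi_y,\mu_y$ gives $l-1\le a+(l-p)$. Finally, the pair $(\pi_x,\pi_y)=(\mu_x,\mu_y)$ contributes $\sum_it_i^{2l}$.
\end{proof}

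\subsection{The Bargmann Norm}\label{sec:barg}

\begin{definition}[\cite{b61}]
For a polynomial $f(t)=\sum_\gamma f_\gamma t^\gamma$ on $\mathbb C^m$, let $\|f\|_\Ba^2:=\sum_\gamma\gamma!|f_\gamma|^2$. Equivalently, $\|f\|_\Ba^2=\E|f(\omega)|^2$, where $\omega$ has independent standard complex Gaussian entries.
\end{definition}

\begin{fact}\label{fac:barg}
The function $f(t)e^{-\|t\|_2^2/2}$ on $\R^m$ is the Fourier transform of a function whose $L^1$ norm is at most $\|f\|_\Ba$.
\end{fact}
\begin{proof}
Let $\varphi$ be the Gaussian density and $H_\gamma$ the Hermite polynomials. The transform of $H_\gamma\varphi$ is $(\mathrm it)^\gamma e^{-\|t\|_2^2/2}$. The $H_\gamma$ are orthogonal in $L^2(\varphi)$ with squared norms $\gamma!$. Apply Cauchy--Schwarz to $\sum_\gamma\mathrm i^{-|\gamma|}f_\gamma H_\gamma\varphi$.
\end{proof}

\begin{lemma}\label{lem:barg}
In Lemma~\ref{lem:trace} let $n=m\le d^2$, and let $g\in\R^d$ be an independent Gaussian vector.
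\begin{itemize}
\item Part 1. $\E\|f_l\|_\Ba\le(Cl^3)^l\sqrt m+(Cm/d)^l$.
\item Part 2. $\E\|g^\top S^lg\|_\Ba\le2m\big(C(m/d+\log m+l)\big)^l$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\E\|\omega\|_2^{4l}\le(m+2l)^{2l}$ and $\Pr[\|\omega\|_\infty^2>\log m+z]\le e^{-z}$. Therefore
\begin{align}\label{eq:rho}
(\E\rho(\omega)^{2l})^{1/2}\le(m/d+\log m+4l)^l.
\end{align}

{\bf Proof of Part 1.} If $f(t)=\langle A,t^{\otimes2l}\rangle$, then $f_\gamma$ is a sum of $(2l)!/\gamma!$ entries of the tensor $A$. So $\|f\|_\Ba^2\le(2l)!\|A\|_F^2$. Each product in Part 3 of Lemma~\ref{lem:trace} has this form, with $m^p$ entries of $A$ equal to one and the rest zero. Since $m\le d^2$,
\begin{align*}
\|\E_{X,Y}f_l\|_\Ba\le(2l)^{2l}\sqrt{(2l)!}\,\max_{p\ge1}d^{1-p}m^{p/2}\le(2l)^{3l}\sqrt m.
\end{align*}
Next, apply Part 2 of Lemma~\ref{lem:trace} at $t=\omega$. With Eq.~\eqref{eq:rho}, this gives
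\begin{align*}
\E\|f_l-\E_{X,Y}f_l\|_\Ba\le C^l(m/d+\log m+4l)^l\le(Cm/d)^l+(Cl)^l\sqrt m,
\end{align*}
where the last step uses $(\log m)^l\le(2l)^l\sqrt m$.

{\bf Proof of Part 2.} The matrix $A=S(\omega)^l$ is complex symmetric of rank at most $m$. So $\E_g|g^\top Ag|^2=|\tr A|^2+2\|A\|_F^2\le3m^2\|Z(\omega)\|^{4l}$. Use Part 1 of Lemma~\ref{lem:trace} and Eq.~\eqref{eq:rho}.
\end{proof}

\subsection{Moving Along a Path of Spectra}\label{sec:path}

\begin{definition}\label{def:prior}
For $s\in[0,\infty)^r$, let
\begin{align*}
W(s):=\frac1d\Big(HG^\top+\sum_{j=1}^r\sqrt{s_j}\,h_jg_j^\top\Big),
\end{align*}
where $H,G\in\R^{d\times r}$ and $h_j,g_j\in\R^d$ are independent and Gaussian. Let $P_s$ be the law of $(X,Y,b)$ when $W_*=W(s)$.
\end{definition}

Note that $W(s)$ has rank at most $2r$. It has the law of $Z(t)$ for $n=2r$ and $t=(1,\dots,1,\sqrt{s_1},\dots,\sqrt{s_r})$.

\begin{theorem}\label{thm:ind}
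Let $B\ge1$, let $q\ge2$ be an integer, and let $L:=\lceil q\log r+\log m\rceil$. Suppose the following conditions hold.
\begin{itemize}
\item $C\le r\le d/16$, $BL^3\le cr$ and $Bm\le cdr$.
\item $s:[0,1]\to[0,B]^r$ is continuous and piecewise $C^1$.
\item $\sum_js_j(\tau)^l$ does not depend on $\tau$ for $l=1,\dots,q-1$.
\end{itemize}
Then, with $\Lambda:=\int_0^1\sum_j|\dot s_j|s_j^{q-1}\,\mathrm d\tau$,
\begin{align*}
\TV(P_{s(0)},P_{s(1)})\le0.01+\Lambda\Big(\Big(\frac{Cq^3}r\Big)^q\sqrt m+\Big(\frac{Cm}{dr}\Big)^q\Big).
\end{align*}
\end{theorem}
\begin{proof}
{\bf Step 1: reduction to additive noise.} Let $v:=r/32$ and $u_j:=s_j/v$. Revealing $G$ can only increase the distance. On the event of Lemma~\ref{lem:noise}, given $(X,Y,G)$, we can write
\begin{align*}
b/\sqrt v=\xi+\zeta+\xi',\qquad\xi\sim\N(0,I_m),\qquad\zeta:=\frac1d\sum_j\sqrt{u_j}\,(Xh_j)\circ(Yg_j).
\end{align*}
The three terms are conditionally independent, and the law of $\xi'$ does not depend on $s$. Let $\mu_\tau$ be the law of $\xi+\zeta$ given $(X,Y)$ at $s=s(\tau)$. Then
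\begin{align*}
\TV(P_{s(0)},P_{s(1)})\le0.01+\E_{X,Y}\TV(\mu_0,\mu_1).
\end{align*}

{\bf Step 2: differentiating the characteristic function.} For $t\in\R^m$ we have $\langle t,\zeta\rangle=\sum_j\sqrt{u_j}h_j^\top Z(t)g_j$. Write $S=S(t)\succeq0$. By Fact~\ref{fac:gauss}, the characteristic function of $\mu_\tau$ satisfies
\begin{align*}
\wh\mu_\tau(t)=e^{-\|t\|_2^2/2}\prod_j\det(I+u_jS)^{-1/2},\qquad\partial_\tau\wh\mu_\tau=-\frac12\wh\mu_\tau\sum_j\dot u_j\tr[S(I+u_jS)^{-1}].
\end{align*}
Substitute the identity $S(I+uS)^{-1}=\sum_{l=1}^{L-1}(-u)^{l-1}S^l+(-u)^{L-1}S^L(I+uS)^{-1}$. For $l<q$ we have $\sum_j\dot u_ju_j^{l-1}=0$. Hence
\begin{align}\label{eq:der}
-2\partial_\tau\wh\mu_\tau=\sum_{l=q}^{L-1}\sum_j\dot u_j(-u_j)^{l-1}\,\wh\mu_\tau f_l+\sum_j\dot u_j(-u_j)^{L-1}\,\wh\mu_\tau\tr[S^L(I+u_jS)^{-1}].
\end{align}

{\bf Step 3: inverting each term.} We have
\begin{align*}
\wh\mu_\tau f_l&=\E_{g,h}\big[e^{\mathrm i\langle t,\zeta\rangle}\cdot f_l(t)\,e^{-\|t\|_2^2/2}\big],\\
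\wh\mu_\tau\tr[S^L(I+u_jS)^{-1}]&=\E_{g,h}\big[e^{\mathrm i\langle t,\zeta\rangle}\cdot(g_j^\top S(t)^Lg_j)\,e^{-\|t\|_2^2/2}\big].
\end{align*}
For the second identity, integrate over $h_j$ to get $e^{-u_jg_j^\top Sg_j/2}$, and then use Part 1 of Fact~\ref{fac:gauss}.

Multiplying a transform by $e^{\mathrm i\langle t,\zeta\rangle}$ translates the underlying function and preserves its $L^1$ norm. By Fact~\ref{fac:barg}, the two expressions are therefore transforms of functions with $L^1$ norms at most $\|f_l\|_\Ba$ and $\E_g\|g^\top S^Lg\|_\Ba$. Also, $\int_0^1\sum_j|\dot u_j|u_j^{l-1}\mathrm d\tau\le\Lambda B^{l-q}v^{-l}$ for $l\ge q$. Integrating Eq.~\eqref{eq:der} and using uniqueness of the Fourier transform, we get
\begin{align*}
\TV(\mu_0,\mu_1)\le\Lambda B^{-q}\Big(\sum_{l=q}^{L-1}(B/v)^l\|f_l\|_\Ba+(B/v)^L\E_g\|g^\top S^Lg\|_\Ba\Big).
\end{align*}

{\bf Step 4: summing.} Since $\log m\le L\le d$ and $m\le d^2$, Lemma~\ref{lem:barg} bounds the expectation of the bracket by
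\begin{align*}
\sum_{l=q}^{L-1}\Big(\frac{CBl^3}r\Big)^l\sqrt m+\sum_{l=q}^{L-1}\Big(\frac{CBm}{dr}\Big)^l+2m\Big(\frac{CB(m/d+L)}r\Big)^L.
\end{align*}
The ratios of consecutive terms in the two sums are at most $Ce^3BL^3/r$ and $CBm/(dr)$. For small $c$ both are at most $1/2$, so each sum is at most twice its first term. The last term is at most $2me^{-L}\le2r^{-q}$, which the first sum's bound absorbs. Multiplying by $\Lambda B^{-q}$ completes the proof.
\end{proof}

\section{Main Results}\label{sec:main}

Sections~\ref{sec:col}, \ref{sec:sch} and \ref{sec:op} prove the three theorems. In the last two we use the usual two-prior argument. Suppose that, outside events of probability $0.01$, the correct outputs under two priors lie in disjoint sets. Then a successful estimator forces the two laws of the data to have total variation distance at least $0.3$.

\subsection{Column Space}\label{sec:col}

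\begin{theorem}[Formal version of Theorem~\ref{thm:col_inf}]\label{thm:col}
Suppose the following conditions hold.
\begin{itemize}
\item $k\ge C$, $2k\le d\le D$, $\kappa\ge10$ and $0<\epsilon\le0.01$.
\item $W_*\in\R^{d\times D}$ ranges over matrices of rank $k$ with $\sigma_1/\sigma_k\le\kappa$.
\end{itemize}
Then the sample complexity of finding $U$ with $\dist(U,U_*)\le\epsilon$ is given by Eq.~\eqref{eq:col}.
\end{theorem}
\begin{proof}
{\bf Upper bound.} Use Lemma~\ref{lem:colup} and Theorem~\ref{thm:cz}. If the middle term of Eq.~\eqref{eq:col} is the smallest, then $\sqrt{d/D}\le\epsilon/\kappa^2$. In that case $m\ge C\epsilon^{-1}\kappa^2k\sqrt{dD}$ also implies $m\ge C\epsilon^{-2}\kappa^4dk$, so both terms in Part 2 of the lemma are small.

{\bf Lower bound.} Let $\Omega$ be a $\frac12$-separated set of unit vectors in $\mathrm{span}(e_{k+1},\dots,e_d)$ with $\log|\Omega|\ge cd$. For $\theta\in\Omega$ define
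\begin{align*}
U_\theta:=[e_1,\dots,e_{k-1},\sqrt{1-100\epsilon^2}\,e_k+10\epsilon\theta],\qquad\Sigma:=\diag(1,\dots,1,10/\kappa),\qquad A_\theta:=U_\theta\Sigma^2U_\theta^\top.
\end{align*}
Distinct $U_\theta$ are at distance more than $2\epsilon$. Draw $\theta$ uniformly and let $W_*=U_\theta\Sigma G^\top/\sqrt D$, with $G\in\R^{D\times k}$ Gaussian. By Fact~\ref{fac:norm}, $G$ has condition number at most $10$ with probability $0.99$, and then $W_*$ is admissible.

Given $(\theta,X,Y)$, we have $b\sim\N(0,K_\theta)$ with $K_\theta:=(XA_\theta X^\top)\circ(YY^\top)/D$. Let $a_i$ be the first $k-1$ coordinates of $x_i$, and suppose $m\le ckD$. By the Schur product theorem and Lemma~\ref{lem:M}, there is an event $\mathcal E$ of probability at least $0.999$, depending only on $(X,Y)$, on which
\begin{align*}
K_\theta\succeq\frac1{2D}\diag(\|a_i\|_2^2\|y_i\|_2^2)\qquad\text{for all }\theta.
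\end{align*}
Let $J:=A_\theta-A_{\theta'}$. It is traceless, it vanishes on the first $k-1$ coordinates, and $\|J\|_F\le C\epsilon/\kappa^2$. Then
\begin{align*}
\E\big[\mathbf 1_{\mathcal E}\KL(\N(0,K_\theta)\,\|\,\N(0,K_{\theta'}))\big]&\le2\sum_{i,j}\E\Big[\frac{(x_i^\top Jx_j)^2}{\|a_i\|_2^2\|a_j\|_2^2}\cdot\frac{\langle y_i,y_j\rangle^2}{\|y_i\|_2^2\|y_j\|_2^2}\Big]\\
&\le\frac{C\epsilon^2}{\kappa^4k^2}\Big(m+\frac{m^2}D\Big),
\end{align*}
where the first step follows from Part 3 of Fact~\ref{fac:gauss}. The second step uses independence, $\E(x_i^\top Jx_j)^2\le2\|J\|_F^2$, $\E\|a_i\|_2^{-4}\le C/k^2$, and the fact that the last fraction has mean $1/D$ for $i\ne j$.

Conditionally on $\mathcal E$, a successful estimator identifies $\theta$ with probability at least $0.6$. By Fano's inequality the last display is at least $cd$. So $m$ is at least a constant times the smaller of the first two terms of Eq.~\eqref{eq:col}.
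\end{proof}

\subsection{Even Schatten Norms}\label{sec:sch}

\begin{theorem}[Formal version of Theorem~\ref{thm:sch_inf}]\label{thm:sch}
Fix an integer $q\ge2$. Suppose the following conditions hold.
\begin{itemize}
\item $C\le k\le d$ and $\exp(-k^{1/4})\le\epsilon\le c$.
\item $W_*\in\R^{d\times d}$ ranges over matrices of rank at most $k$.
\end{itemize}
Then the sample complexity of estimating $N_q$ within $\pm\epsilon N_q$ is given by Eq.~\eqref{eq:sch}.
\end{theorem}
\begin{proof}
{\bf Upper bound.} Use Lemma~\ref{lem:resp}, Lemma~\ref{lem:cyc} and Theorem~\ref{thm:cz}, together with $N_1^q\le k^{q-1}N_q$.

For the lower bounds we may assume $\epsilon\ge(dk)^{-1/2}$, since Eq.~\eqref{eq:sch} is already $\Theta(dk)$ at that value. We may also assume $m\le\epsilon^{-2}k^{2q-2}$, so $\log m=O(k^{1/4})$. Let $r:=\lfloor k/20\rfloor$ and let $K$ be a large constant with $K\epsilon\le1$.

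{\bf First lower bound.} For $s\in[0,2]^r$, Lemma~\ref{lem:trace} shows that $N_q(W(s))$ has mean at most $Ck$ and variance at most $Ck/d\le C\epsilon^2k^2$. So with probability $0.99$, every correct output is within $C\epsilon k$ of the mean.

Let $s$ consist of $\lfloor r/q\rfloor$ copies of the block
\begin{align*}
1+\cos\frac{\phi+2\pi j}q,\qquad j=1,\dots,q,
\end{align*}
padded with zeros. Summing over $j$ removes all frequencies not divisible by $q$. Hence the first $q-1$ power sums of a block do not depend on $\phi$, and the $q$-th is a constant plus $q2^{1-q}\cos\phi$.

Move $\phi$ from $\pi/2$ to $\pi/2-K\epsilon$. In Part 3 of Lemma~\ref{lem:trace}, the terms with $p\ge2$ stay constant and those with $p=1$ increase. So $\E N_q(W(s))$ grows by at least $cK\epsilon k$, which separates the correct outputs for large $K$. Theorem~\ref{thm:ind} applies with $B=2$ and $\Lambda=O(\epsilon k)$. It gives distance at most $0.1$ if
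\begin{align*}
m\le c\min\{\epsilon^{-2}k^{2q-2},\ \epsilon^{-1/q}dk^{1-1/q},\ dk\}.
\end{align*}

{\bf Second lower bound.} Let $W_*$ be block diagonal, with a scalar block $a>0$ and a block $HG^\top/(d-1)$, where $H,G\in\R^{(d-1)\times r}$ are Gaussian. Take $a^{2q}=k$ or $a^{2q}=(1+K\epsilon)k$. The correct outputs are separated as above.

Apply Lemma~\ref{lem:noise} in dimension $d-1$. On its event, the two conditional laws of $b$ are Gaussians with a common covariance at least $(r/32)I$. Their means differ by $O(\epsilon k^{1/(2q)})$ times the vector $(x_{i,1}y_{i,1})_{i\in[m]}$. So the distance is at most $0.01+C\epsilon k^{1/(2q)}\sqrt{m/k}$. This is at most $0.1$ if $m\le c\min\{\epsilon^{-2}k^{1-1/q},dk\}$.

The larger of the two lower bounds is at least a constant times the minimum in Eq.~\eqref{eq:sch}.
\end{proof}

\subsection{Spectral Norm}\label{sec:op}

We need a path on which one value grows while many small values compensate.

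\begin{lemma}\label{lem:out}
Let $q\ge2$, $1<a<B$ and $r\ge q\lceil4T_{2q-2}(\sqrt B)\log\frac{B-1}{a-1}\rceil$. There is a continuous, piecewise smooth path in $[0,B]^r$ with the following properties.
\begin{itemize}
\item The first $q-1$ power sums are constant.
\item $s_1$ moves from $a$ to $B$, and the other coordinates stay in $[0,1]$.
\item Every coordinate is monotone. In particular $\Lambda\le r+B^q$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P(x):=T_{q-1}(2x-1)$, so that $P(B)=T_{2q-2}(\sqrt B)$. It takes the values $\pm1$ alternately at $q$ points of $[0,1]$, and it is increasing and at least $1$ on $[1,\infty)$.

One stage moves $s_1$ from $w$ to $w':=\min\{B,w+(w-1)/(2P(B))\}$. For $z\in[w,w']$, consider the degree-$q$ polynomial
\begin{align*}
Q_z(x):=(x-w)P(x)-(z-w)P(z).
\end{align*}
It vanishes at $x=z$. At the $q$ alternation points $|(x-w)P(x)|\ge w-1$, while $0\le(z-w)P(z)\le(w-1)/2$. So $Q_z$ alternates in sign there, and its other $q-1$ roots are distinct and lie in $(0,1)$.

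All roots are simple, so they are smooth in $z$. They are monotone because $(z-w)P(z)$ increases and $Q_z'$ keeps its sign along each root. Only the constant coefficient of $Q_z$ varies. By Newton's identities, the first $q-1$ power sums of the roots are constant.

Give each stage its own $q-1$ coordinates. They start at the zeros of $P$, follow the roots during that stage, and stay fixed otherwise. Each stage but the last multiplies $s_1-1$ by $1+1/(2P(B))\ge e^{1/(4P(B))}$. So $r$ coordinates suffice, and we set unused ones to zero.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:op_inf}]\label{thm:op}
Let $W_*\in\R^{d\times d}$ range over matrices of rank at most $k$, where $C\le k\le d$. Let $m_\alpha$ be the sample complexity of finding $\wh\sigma\in[\sigma_1/\alpha,\sigma_1]$.
\begin{itemize}
\item Part 1. Fix $\beta\in(0,1/2)$. For $\alpha=k^\beta$, $m_\alpha$ is given by Eq.~\eqref{eq:op}.
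\item Part 2. Fix $\alpha>1$ and $\gamma\in(0,1)$. Then
\begin{align*}
\min\{k^{(1-\gamma)\log k/\arccosh\alpha},\,c\,dk\}\le m_\alpha\le\min\{k^{(1+\gamma)\log k/\arccosh\alpha},\,C\,dk\}.
\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Upper bounds.} In Part 1 let $q:=\lceil1/(2\beta)\rceil\ge2$. Then $T_{2q}(\alpha)=(2^{2q-1}-o(1))\alpha^{2q}\ge4k$, so both parts of Lemma~\ref{lem:opup} apply. In Part 2 let $q:=\lceil\log(8k)/(2\arccosh\alpha)\rceil$. Then $T_{2q}(\alpha)=\cosh(2q\arccosh\alpha)\ge4k$. Use Part 1 of Lemma~\ref{lem:opup} and Theorem~\ref{thm:cz}.

{\bf The two priors.} For a constant $\eta\le0.1$, set
\begin{align*}
r:=\lfloor\eta^2k\rfloor,\qquad a:=1+\eta,\qquad B:=\frac{(1+2\eta)^5}{(1-2\eta)^4}\alpha^2.
\end{align*}
We use the endpoints of the path of Lemma~\ref{lem:out}, checking its hypothesis below. By Fact~\ref{fac:norm}, with probability $0.99$ both $d\times2r$ Gaussian factors of $W(s)$ have singular values in $(1\pm2\eta)\sqrt d$. In that case
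\begin{align*}
\|W(s(0))\|\le(1+2\eta)^2\sqrt a,\qquad\|W(s(1))\|\ge(1-2\eta)^2\sqrt B.
\end{align*}
The ratio of these bounds exceeds $\alpha$, so the correct outputs are separated.

{\bf Lower bound in Part 1.} Take $\eta=0.1$ and $q=\lceil1/(2\beta)\rceil$. Since $2\beta(q-1)<1$, the path needs $O(\alpha^{2q-2}\log k)=o(k)$ coordinates, so it exists. Since $\alpha^{2q}\ge k$, we have $\Lambda=O(\alpha^{2q})$.

Let $m$ be at most a small constant times the minimum in Eq.~\eqref{eq:op}. Then $L=O(\log k)$, $BL^3=o(k)$ and $Bm\le cdr$. Theorem~\ref{thm:ind} bounds the distance by
\begin{align*}
0.01+C(\alpha^2/k)^q\sqrt m+C\big(\alpha^2m/(dk)\big)^q\le0.1.
\end{align*}

{\bf Lower bound in Part 2.} Take $q:=\lfloor(1-\gamma/2)\log k/(2\arccosh\alpha)\rfloor$. For small $\eta=\eta(\alpha,\gamma)$,
\begin{align*}
T_{2q-2}(\sqrt B)\le e^{2q\arccosh\sqrt B}\le k^{1-\gamma/4},
\end{align*}
so the path exists for large $k$. Since $q=\Theta(\log k)$, we have $\Lambda\le C^q$.

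Let $m$ be at most the claimed lower bound. Then $L=O(\log^2k)$ and $\sqrt m\le k^{(1-\gamma/3)q}$. Theorem~\ref{thm:ind} bounds the distance by
\begin{align*}
0.01+(Cq^3k^{-\gamma/3})^q+\big(Cm/(dk)\big)^q\le0.1
\end{align*}
for large $k$ and small $c$.
\end{proof}

\begin{thebibliography}{ALPT11}
\bibitem[AKS18]{aks18} M. Azizyan, A. Krishnamurthy and A. Singh. Extreme compressive sampling for covariance estimation. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem[ALPT11]{alpt11} R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. \emph{Constr. Approx.}, 2011. Numbering as in arXiv:0904.4723.
\bibitem[Bar61]{b61} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.}, 1961.
\bibitem[BK21]{bk21} Z. Bujanovi\'c and D. Kressner. Norm and trace estimation with random rank-one vectors. \emph{SIAM J. Matrix Anal. Appl.}, 2021.
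\bibitem[CL11]{cl11} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 2011.
\bibitem[CLV23]{clv23} S. Cao, P. Liang and G. Valiant. One-sided matrix completion from two observations per row. \emph{ICML}, 2023.
\bibitem[CZ15]{cz15} T. Cai and A. Zhang. ROP: Matrix recovery via rank-one projections. \emph{Ann. Statist.}, 2015.
\bibitem[CZ18]{cz18} T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.}, 2018.
\bibitem[DLS23]{dls23} Y. Deng, Z. Li and Z. Song. An improved sample complexity for rank-1 matrix sensing. arXiv, March 2023.
\bibitem[FJ19]{fj19} A. Fengler and P. Jung. On the restricted isometry property of centered self Khatri--Rao products. arXiv, 2019.
\bibitem[FOW26]{fow26} M. Fanizza, R. O'Donnell and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
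\bibitem[KO17]{ko17} A. Khetan and S. Oh. Spectrum estimation from a few entries. arXiv:1703.06327.
\bibitem[KV17]{kv17} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.}, 2017.
\bibitem[LNW14]{lnw14} Y. Li, H. Nguyen and D. Woodruff. On sketching matrix norms and the top singular vector. \emph{SODA}, 2014.
\bibitem[McR26]{m26} A. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.
\bibitem[TJJ21]{tjj21} N. Tripuraneni, C. Jin and M. Jordan. Provable meta-learning of linear representations. \emph{ICML}, 2021.
\bibitem[Ver18]{v18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[WK23]{wk23} N. Wyderka and A. Ketterer. Probing the geometry of correlation matrices with randomized measurements. \emph{PRX Quantum}, 2023.
\bibitem[WY19]{wy19} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 2019.
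\bibitem[Yan26]{y26} L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
\bibitem[ZJD15]{zjd15} K. Zhong, P. Jain and I. Dhillon. Efficient matrix sensing using rank-1 Gaussian measurements. \emph{ALT}, 2015.
\end{thebibliography}

\end{document}
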